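# FedOSAA Revisited: Sharp Stability Threshold and Optimal Round Complexity for Any Number of Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

FedOSAA, introduced by Feng, Laiu and Strohmer, is a federated learning method in which each client takes $L$ corrected gradient steps and then one Anderson acceleration (AA) step. Its published convergence theorem applies only when the condition number $\kappa$ is below $\sqrt2$, and it assumes well-conditioned history matrices. We show that convergence is governed by the ratio $\Lambda$ of the arithmetic mean of the client Hessians to their harmonic mean. If $\Lambda<2$, the unmodified method converges on quadratic losses for every $\kappa$, every $L$ and every starting point, and the constant $2$ is sharp. The same rate holds locally for general losses when the mixing coefficients are bounded. With a safeguard that needs no communication, the method converges globally under arbitrary heterogeneity for $\kappa<3+2\sqrt2$, which is also sharp. Finally, we prove that the optimal number of communication rounds among deterministic methods on quadratic losses is of order $\min\{\sqrt\kappa,\sqrt\Lambda(1+\sqrt\kappa/L)\}\log(1/\varepsilon)$. FedOSAA with a proximal term and server momentum attains this bound up to a factor $\log\kappa$, and a version with fixed mixing coefficients attains it up to a constant.

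## 1 Introduction

In federated learning (FL), a server and $K$ clients solve

$$\min_{w\in\mathbb R^n} f(w)=\sum_{k=1}^K p_kf_k(w),\qquad p_k>0,\quad \sum_kp_k=1,$$

where only client $k$ can evaluate $f_k$. Each $f_k$ is $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu$. We write $w^*$ for the minimizer and $f^*$ for the minimum. The two costs of interest are the number of communication rounds and the number $L$ of local gradient evaluations per round.

Newton-type methods such as DANE [3] and GIANT [4] save communication by solving a local problem accurately. Feng, Laiu and Strohmer [1] proposed FedOSAA, which replaces this solve by $L$ gradient steps and one AA step. In their logistic regression experiments it is competitive with GIANT at $L=10$.

Their main result [1, Theorems 4 and 5] gives linear convergence, globally for quadratic losses and locally for losses with Lipschitz Hessians. It assumes that the AA history matrices have uniformly bounded condition numbers. It also assumes positivity of the constant

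$$\min_k\left[\frac{(1-\delta_k^t)^2}{\beta}-\frac{(1+\delta_k^t)\delta_k^t}{\mu}-\frac{\beta(1+\delta_k^t)^2}{2\mu^2}\right],$$

quoted here from their proof, where $\delta_k^t\ge0$ is the relative local residual. Positivity forces $\kappa<\sqrt2$, even for exact local solves. This leaves open when FedOSAA converges on ill-conditioned problems, and how far it is from the best use of $L$ local gradients.

This paper answers both questions. Its contributions are as follows.

- **Sharp stability condition.** On a quadratic problem, FedOSAA converges for all $L$ and all starting points if and only if $\Lambda<2$. It then needs
$$O\Big(\frac1{2-\Lambda}\Big(1+\frac{\kappa\log\kappa}{L^2}\Big)\log\frac1\varepsilon\Big)$$
rounds, with no assumption on $\kappa$, the local accuracy or the history matrices. A server stepsize covers every $\Lambda$.

- **General losses.** The rate holds locally when the Hessians merely exist at $w^*$ and the mixing coefficients are bounded, which an explicit cap ensures. Adding a local acceptance test gives global convergence for all $\kappa<3+2\sqrt2$. This range cannot be enlarged for any $L$. Neither safeguard changes the method on quadratics.

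- **Optimal round complexity.** We determine the deterministic minimax number of rounds on quadratics jointly in $\kappa$, $\Lambda$ and $L$. A momentum version of FedOSAA attains it up to one logarithm.

## 2 FedOSAA: Related Work and Algorithms

We first recall what is known about gradient-corrected methods and about AA. We then state the algorithms.

### 2.1 Gradient-Corrected Methods and Hessian Similarity

On quadratics, DANE without a proximal term and GIANT with exact solves are gradient descent preconditioned by the harmonic mean of the client Hessians [3, 4]. The analyses of their inexact versions [4, 5] treat the local error as a perturbation and require it to be small. For Krylov solvers, this means at least order $\sqrt\kappa$ local steps in the worst case.

Most later work assumes additive similarity, $\|\nabla^2f_k-\nabla^2f\|\le\delta$, or an averaged form of it. The optimal number of rounds is then of order $\sqrt{\delta/\mu}\log(1/\varepsilon)$ [6]. Yuan and Li [7] attain it locally with momentum. Kovalev et al. [8] attain it globally with only $O(\sqrt\kappa\log(1/\varepsilon))$ local gradients; see also [9]. Sharp rates for SCAFFOLD in terms of $\delta$ were recently given in [10]. DiSCO [11] and SPAG [12] precondition with a single client and depend on its relative condition number. Section 3.2 shows that both $\delta/\mu$ and this number can be arbitrarily large while $\Lambda<3/2$.

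### 2.2 Anderson Acceleration

On linear problems, an AA step is a GMRES step followed by one fixed-point step [2, 13]. The standard bounds therefore control the Euclidean residual. To average directions across clients, we need bounds in the energy norm instead. Ouyang, Liu and Milzarek [14] compare the decrease of the objective under restarted AA with that under gradient descent. Lemma 3 below gives a relative decrease that grows like $L^2/(\kappa\log\kappa)$.

For nonlinear problems it is customary to assume bounded mixing coefficients [15], or to enforce a bound by regularization or a constraint [16, 17, 18]. We use the constraint.

### 2.3 FedOSAA and Two Variants

All gradients are full-batch, as in the analysis of [1].

**Local update.** Fix $L\ge1$, a proximal parameter $\sigma\ge0$ and a local learning rate $0<\eta\le1/(\beta+\sigma)$. Given $w$ and $g=\nabla f(w)$, client $k$ sets $w_0=w$ and computes, for $0\le\ell\le L$,

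$$r_\ell=\nabla f_k(w_\ell)-\nabla f_k(w)+g+\sigma(w_\ell-w),\qquad w_{\ell+1}=w_\ell-\eta r_\ell .$$

It returns the direction $d_k$ given by

$$\alpha\in\arg\min\Big\{\Big\|\sum_{\ell=0}^L\alpha_\ell r_\ell\Big\|:\ \sum_{\ell=0}^L\alpha_\ell=1\Big\},\qquad d_k=w-\sum_{\ell=0}^L\alpha_\ell w_{\ell+1}.\tag{1}$$

The server forms $d(w)=\sum_kp_kd_k$.

**FedOSAA.** Take $\sigma=0$ and iterate

$$w^{t+1}=w^t-\gamma\, d(w^t),\qquad 0<\gamma\le1 .$$

For $\gamma=1$ this is Algorithm 1 of [1], written so that it is also defined for rank-deficient histories.

**Safeguarded FedOSAA.** Each client makes two changes.

1. *Cap.* It adds the constraint $\|\alpha\|_1\le M_0:=(2/(\eta\mu))^L$ to (1).
2. *Test.* For a fixed $\epsilon_0>0$, it keeps $d_k$ if
$$\langle g,d_k\rangle\ge\tfrac\eta2\|g\|^2\quad\text{and}\quad\langle\nabla f_k(w)-\nabla f_k(w-d_k),d_k\rangle\le(1+\epsilon_0)\langle g,d_k\rangle.\tag{2}$$
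Otherwise it returns $d_k=\eta g$.

The test costs one local gradient.

**FedOSAA with momentum.** The clients use (1) with the cap and with $\sigma>0$. The server has parameters $0<a\le b$ and $\zeta=\sqrt{a/b}$. It sets $z^0=w^0$ and iterates

$$y^t=\frac{w^t+\zeta z^t}{1+\zeta},\qquad w^{t+1}=y^t-\frac{d(y^t)}b,\qquad z^{t+1}=(1-\zeta)z^t+\zeta y^t-\frac\zeta a\,d(y^t).\tag{3}$$

In all three methods, one iteration takes two communication rounds.

## 3 Theoretical Analysis

The first assumption below is in force throughout.

**Assumption 1.** Each $f_k$ is $\mu$-strongly convex and $\beta$-smooth, with $0<\mu<\beta$.

**Assumption 2.** Each $\nabla f_k$ is differentiable at $w^*$.

Under Assumption 2, define

$$A_k=\nabla^2f_k(w^*),\qquad A=\sum_kp_kA_k,\qquad H=\Big(\sum_kp_kA_k^{-1}\Big)^{-1},\qquad\Lambda=\lambda_{\max}(H^{-1}A).$$

We write $\|x\|_B^2=x^\top Bx$ and $\Lambda_\kappa=(\kappa+1)^2/(4\kappa)$. Section 3.2 shows that $1\le\Lambda\le\Lambda_\kappa$.

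### 3.1 Convergence Analysis

We begin with the effect of one AA step. Define

$$\tau=\max\Big\{L,\frac{L^2}{\ln\kappa}\Big\},\qquad\theta=\min\Big\{\Big(1+\frac\tau\kappa\Big)^{-1/2},\ 2\sqrt\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^L\Big\}<1 .$$

**Lemma 3.** *Let $f_k$ be quadratic and $\sigma=0$. All minimizers in (1) give the same $d_k$, and one of them satisfies $\|\alpha\|_1\le M_0$. Moreover,*

$$\|d_k\|_{A_k}^2\le\langle g,d_k\rangle,\qquad\langle g,d_k\rangle\ge\eta\|g\|^2,\qquad\|d_k-A_k^{-1}g\|_{A_k}\le\theta\|g\|_{A_k^{-1}}.\tag{4}$$

*For $\sigma>0$, the same holds with $A_k+\sigma I$ and $\kappa_\sigma=(\beta+\sigma)/(\mu+\sigma)$ in place of $A_k$ and $\kappa$.*

In particular, the cap and the test have no effect on quadratics. The first inequality in (4) says that the AA step never passes the minimum of the corrected local loss along its own direction. This is the reason that no local accuracy is needed below.

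For $\gamma\Lambda<2$, set

$$\rho=\min\Big\{1-\gamma\min\{1,2-\gamma\Lambda\}(1-\theta^2),\ \big(\max\{1-\gamma,\gamma\Lambda-1\}+\gamma\Lambda\theta\big)^2\Big\}<1 .$$

**Theorem 4 (Quadratic loss).** *Let every $f_k$ be quadratic and let $\gamma\Lambda<2$. For every $L\ge1$, $0<\eta\le1/\beta$ and $w^0$, FedOSAA satisfies*

$$f(w^{t+1})-f^*\le\rho\,(f(w^t)-f^*).$$

For $\gamma=1$, the gap therefore falls by a factor $\varepsilon$ once

$$t\ \ge\ \frac1{2-\Lambda}\Big(1+\min\Big\{\frac\kappa L,\frac{\kappa\ln\kappa}{L^2}\Big\}\Big)\ln\frac1\varepsilon.$$

For arbitrary $\Lambda$, the choice $\gamma=1/\Lambda$ gives the same bound with $\Lambda$ in place of $1/(2-\Lambda)$. Without the AA step, order $(\kappa/L)\ln(1/\varepsilon)$ iterations can be necessary even for identical clients.

**Theorem 5 (General loss, local rate).** *Let Assumption 2 hold, and let $\gamma\Lambda<2$ and $\rho<\rho'<1$. Suppose that one of the following holds:*

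*(i) FedOSAA is run with the cap, with or without the test;*

*(ii) it is run without safeguards, and $\|\alpha\|_1\le C$ for all $t$ and $k$;*

*(iii) it is run without safeguards, and the history matrices $S=[w_1-w_0,\dots,w_L-w_{L-1}]$ have full column rank and condition number at most $C$ for all $t$ and $k$.*

*Then there is a neighborhood of $w^*$, depending on $C$ in cases (ii) and (iii), such that for $w^0$ in this neighborhood and all $t$,*

$$f(w^{t+1})-f^*\le\rho'\,(f(w^t)-f^*).$$

Case (iii) is the setting of [1]. Case (i) makes no assumption on the trajectory. The next result removes the restriction on $w^0$ and needs no second derivatives.

**Theorem 6 (General loss, global convergence).** *Suppose that $\Gamma:=(1+\epsilon_0)\max\{\gamma\Lambda_\kappa,4/3\}<2$. For every $L\ge1$, $0<\eta\le1/\beta$ and $w^0$, safeguarded FedOSAA satisfies*

$$f(w^{t+1})-f^*\le\big(1-\gamma\eta\mu(1-\Gamma/2)\big)(f(w^t)-f^*).$$

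*Under Assumption 2, the bound of Theorem 5 also holds for all sufficiently large $t$.*

A suitable $\epsilon_0$ exists exactly when $\gamma\Lambda_\kappa<2$. For $\gamma=1$, this condition is $\kappa<3+2\sqrt2$.

**Proposition 7 (Sharpness).**

*(a) Take any quadratic problem with $\gamma\Lambda\ge2$, and let $L\ge n$. Then FedOSAA fails to converge from some starting points arbitrarily close to $w^*$.*

*(b) Let $\gamma\Lambda_\kappa\ge2$. For every $L$ and $\eta$, there is a quadratic problem with two clients on which FedOSAA, safeguarded or not, fails to converge from every $w^0\ne w^*$. If $\gamma\Lambda_\kappa>2$, one can also arrange geometric divergence, from points arbitrarily close to $w^*$, with condition (iii) of Theorem 5 satisfied.*

Appendix A contains the proofs of these results.

### 3.2 The Constant $\Lambda$

The constant $\Lambda$ is invariant under linear changes of variables. Lemma 10 in the appendix gives $H\preceq A$, so $\Lambda\ge1$.

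Averaging the inequalities $A_k+\mu\beta A_k^{-1}\preceq(\mu+\beta)I$ gives

$$A\preceq(\mu+\beta)I-\mu\beta H^{-1}\preceq\Lambda_\kappa H .$$

This is the matrix Kantorovich inequality [19]. In particular, every problem covered by the theorem of [1] has $\Lambda<1.031$.

If $\|A_k-A\|\le\delta$ for all $k$, then

$$\Lambda\le1+\min\{\delta/\mu,\ \delta^2/\mu^2\}.$$

The first bound follows from $A\preceq(1+\delta/\mu)A_k$. The second follows from the identity $AH^{-1}A-A=\sum_kp_k(A_k-A)A_k^{-1}(A_k-A)$.

There is no converse bound. Take $K=n\ge3$, equal weights and a positive diagonal matrix $D$. Let $A_k$ be $D$ with its $k$-th diagonal entry multiplied by $2/K$, so that each client sees one feature poorly. Then $A$ is a multiple of $D$ with $A\preceq D$, and $H^{-1}=(3/2-1/K)D^{-1}$. Hence $\Lambda<3/2$. However, $\delta/\mu\ge2\kappa/9$, and every $A_k^{-1}A$ has condition number $K/2$.

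On this example, additive similarity gives $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, and the relative condition number of one client gives $O(\sqrt K\log(1/\varepsilon))$. Theorem 4 gives $O(\log(1/\varepsilon))$ rounds for the unmodified method once $L\ge\sqrt{\kappa\ln\kappa}$.

### 3.3 Optimal Round Complexity

Let $\bar\Lambda\ge1$ be a known upper bound on $\Lambda$. Define

$$\chi=\min\Big\{\kappa,\ \bar\Lambda\Big(1+\frac\kappa{L^2}\Big)\Big\},\qquad a_\sigma=\frac\mu{\mu+\sigma},\qquad b_\sigma=\min\Big\{\bar\Lambda,\frac\beta{\mu+\sigma}\Big\},\qquad c_\kappa=\ln(32\kappa).$$

**Theorem 8 (Upper bound).** *Under Assumption 2, run (3) in one of the following ways.*

*(a) Use the capped AA step with $(a,b)=(a_\sigma,b_\sigma)$. Take $\sigma=\beta c_\kappa^2/L^2$ if $L\ge c_\kappa$, and $\sigma=8\kappa\beta$ otherwise. Then $\zeta\ge1/(c_\kappa\sqrt\chi)$.*

*(b) Take $\sigma=\beta/L^2$ and $(a,b)=(a_\sigma/2,3b_\sigma/2)$. Fix $\alpha$ so that $\sum_\ell\alpha_\ell(1-\eta\lambda)^\ell$ is the degree-$L$ Chebyshev polynomial of $[\mu+\sigma,\beta+\sigma]$, normalized to equal $1$ at $\lambda=0$. Then $\zeta=1/\sqrt{3\chi}$.*

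*In both cases,*

$$f(w^t)-f^*\le3(1-\zeta/4)^{2t}(f(w^0)-f^*).$$

*This holds for every $w^0$ if the losses are quadratic, and for $w^0$ sufficiently close to $w^*$ in general.*

For the lower bound, we allow any deterministic method of the following form. In each communication round, each client evaluates its own gradient at no more than $L$ adaptively chosen points, and then all information is shared. The output is any function of the shared information.

**Theorem 9 (Lower bound).** *Let $\chi>100$ and $T\ge1$. For every such method, there is a finite-dimensional quadratic problem with two clients that satisfies Assumption 1 and $\Lambda\le\bar\Lambda$, and on which the output $\hat w$ after $T$ rounds obeys*

$$f(\hat w)-f^*\ge\big(1-10/\sqrt\chi\big)^{8T}(f(0)-f^*).$$

*This problem also satisfies $A/\bar\Lambda\preceq A_k\preceq2A$ for both clients.*

Appendix B contains both proofs. For $\chi\ge400$ and $\varepsilon\le1/2$, the two theorems show that the minimax number of rounds needed to reduce the gap by a factor $\varepsilon$ on quadratics is

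$$\Theta\Big(\min\Big\{\sqrt\kappa,\ \sqrt{\bar\Lambda}\,\Big(1+\frac{\sqrt\kappa}L\Big)\Big\}\log\frac1\varepsilon\Big).\tag{5}$$

Thus local steps give no gain in order until $L$ exceeds $\sqrt{\bar\Lambda}$. Beyond that point, the gradient budget $TL$ must be at least of order $\sqrt{\bar\Lambda\kappa}\log(1/\varepsilon)$. Under additive similarity, by contrast, optimal communication is compatible with $O(\sqrt\kappa\log(1/\varepsilon))$ gradients [8].

## 4 Conclusion

On quadratics, FedOSAA converges with any number of local steps whenever exact Newton averaging does. This yields sharp thresholds for local and global convergence on general losses. With a proximal term and momentum, the method attains the minimax bound (5) up to a logarithm.

Several questions remain. We do not claim that the finite-$L$ rate in Theorem 4 is tight. For nonquadratic losses, Theorem 6 needs the safeguard, and Theorems 5 and 8 are local with an unquantified radius. Stochastic gradients, partial participation and lower bounds for randomized methods are not treated.

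## A Proofs of Section 3.1

### Proof of Lemma 3

It suffices to treat $\sigma=0$ and $g\ne0$. A positive $\sigma$ only shifts the Hessian and the spectral interval.

Write $B=A_k$. Then $r_\ell=g-B(w-w_\ell)=(I-\eta B)^\ell g$. Put

$$x=w-\sum_\ell\alpha_\ell w_\ell,\qquad R(\lambda)=\sum_\ell\alpha_\ell(1-\eta\lambda)^\ell,\qquad r=g-Bx=R(B)g,$$

so that $d_k=x+\eta r$. As $\alpha$ varies, $R$ ranges over all polynomials of degree at most $L$ with $R(0)=1$. The optimal $r$ is unique, and hence so are $x$ and $d_k$. Optimality means that $r\perp B^jg$ for $1\le j\le L$. In particular, $\langle r,Bx\rangle=0$ and $\langle r,g\rangle=\|r\|^2$.

*The coefficients.* If $r=0$, then $g$ has nonzero components in at most $L$ eigenspaces, and we may choose $R$ to have exactly those eigenvalues as roots. If $r\ne0$, the spectral measure $m$ of $g$ has more than $L$ atoms. Then $R$ is a degree-$L$ orthogonal polynomial for $\lambda\,dm(\lambda)$, so it has $L$ roots in $[\mu,\beta]$.

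In both cases, $R$ is a product of at most $L$ factors

$$1-\frac\lambda{\nu_i}=\frac{(1-\eta\lambda)-(1-\eta\nu_i)}{\eta\nu_i},\qquad\nu_i\in[\mu,\beta].$$

As a polynomial in $1-\eta\lambda$, each factor has coefficient $\ell_1$-norm at most $2/(\eta\mu)$. Thus $\|\alpha\|_1\le M_0$.

If $r=0$, then $d_k=B^{-1}g$ and (4) is immediate. From now on, assume $r\ne0$.

*The first two inequalities.* We have $x=Q(B)g$, where $Q(\lambda)=(1-R(\lambda))/\lambda$ and $Q(0)=\sum_i1/\nu_i$. Orthogonality gives

$$\langle r,x\rangle=Q(0)\|r\|^2\ge L\|r\|^2/\beta.\tag{6}$$

Since $g-Bd_k=(I-\eta B)r$, it follows that

$$\langle g-Bd_k,d_k\rangle=\langle r,x\rangle+\eta\langle r,(I-\eta B)r\rangle\ge0 .$$

Also,

$$\langle g,d_k\rangle=\|x\|_B^2+\langle r,x\rangle+\eta\|r\|^2\ge\eta\|Bx\|^2+\eta\|r\|^2=\eta\|g\|^2 .$$

*The third inequality.* Let $E(v)=\|g-Bv\|_{B^{-1}}^2$. Since $E(d_k)\le E(x)$, it suffices to prove $E(x)\le\theta^2E(0)$. The normalized Chebyshev polynomial gives

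$$\|r\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^L\|g\|.$$

Changing norms yields the second entry in the definition of $\theta$.

For the first entry, we use the classical representation of the minimal residual iterate as an average of conjugate gradient iterates [20]. For $0\le j\le L$, let $x_j$ minimize $E$ over $\mathcal K_j=\operatorname{span}\{g,\dots,B^{j-1}g\}$, and put $g_j=g-Bx_j$. Then $g_j\in\mathcal K_{j+1}$, $g_j\perp\mathcal K_j$ and $\|g_j\|\ge\|r\|>0$. The $g_j$ are therefore nonzero and mutually orthogonal, and the affine hull of $x_0,\dots,x_L$ is $\mathcal K_L$. Minimizing the residual over this hull gives

$$x=\sum_{j=0}^L\omega_jx_j,\qquad\omega_j=\frac{\|r\|^2}{\|g_j\|^2},\qquad\sum_{j=0}^L\omega_j=1 .$$

From $g_j\perp x_j$ we get $\langle g,x_j\rangle=E(0)-E(x_j)$. Comparing $x_{j+1}$ with $x_j+g_j/\beta$ gives $E(x_j)-E(x_{j+1})\ge\|g_j\|^2/\beta$. With $t_j=\sum_{i\ge j}\omega_i$, we obtain

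$$\langle g,x\rangle=\sum_{j=0}^{L-1}t_{j+1}\big(E(x_j)-E(x_{j+1})\big)\ge\frac{\|r\|^2}\beta\sum_{j=0}^{L-1}\frac1{t_j/t_{j+1}-1}.$$

Here $t_0=1$ and

$$t_L=\frac{\|r\|^2}{\|g_L\|^2}\ge\frac{\mu E(x)}{\beta E(x_L)}\ge\frac1\kappa.$$

The positive numbers $\ln(t_j/t_{j+1})$ thus sum to at most $\ln\kappa$. The function $s\mapsto1/(e^s-1)$ is convex and decreasing on $(0,\infty)$, so Jensen's inequality gives

$$\langle g,x\rangle\ge\frac{\|r\|^2}\beta\cdot\frac L{\kappa^{1/L}-1}.$$

Adding (6) and using $\|r\|^2\ge\mu E(x)$, we find

$$E(0)-E(x)=\langle g,x\rangle+\langle r,x\rangle\ge\frac{\|r\|^2}\beta\cdot\frac L{1-\kappa^{-1/L}}\ge\frac\tau\kappa E(x).$$

The last step uses $1-\kappa^{-1/L}\le\min\{1,(\ln\kappa)/L\}$. ∎

### Preliminary results

The theorems rest on three further lemmas. The first is the standard variational property of the harmonic mean.

**Lemma 10.** *Let $B_k\succ0$, $\bar H=(\sum_kp_kB_k^{-1})^{-1}$ and $v=\sum_kp_kv_k$. Then $\|v\|_{\bar H}^2\le\sum_kp_k\|v_k\|_{B_k}^2$. In particular, $\bar H\preceq\sum_kp_kB_k$.*

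*Proof.* Average the inequalities $\|v_k\|_{B_k}^2\ge2\langle\bar Hv,v_k\rangle-\|\bar Hv\|_{B_k^{-1}}^2$. For the last claim, take all $v_k$ equal. ∎

In the second lemma, hats denote quantities computed from the same point $w$ after each $f_k$ is replaced by its second-order Taylor polynomial at $w^*$.

**Lemma 11.** *Let Assumption 2 hold, fix $M\ge M_0$, and put $e=w-w^*$. Suppose that $\alpha$ solves (1), with or without the cap, and that $\|\alpha\|_1\le M$. Then $d_k=\hat d_k+o(\|e\|)$ as $e\to0$, uniformly over such $\alpha$. The same holds if both computations use one fixed vector $\alpha$.*

*Proof.* Differentiability at $w^*$ and induction on $\ell$ give

$$\hat w_\ell-w^*=O(\|e\|),\qquad w_\ell=\hat w_\ell+o(\|e\|),\qquad r_\ell=\hat r_\ell+o(\|e\|).$$

This proves the claim for fixed $\alpha$.

Otherwise, Lemma 3 provides an unconstrained minimizer $\hat\alpha$ for the quadratic model with $\|\hat\alpha\|_1\le M_0$. It is feasible for the problem that $\alpha$ solves. Both vectors are bounded, so

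$$\Big\|\sum\alpha_\ell\hat r_\ell\Big\|\le\Big\|\sum\hat\alpha_\ell\hat r_\ell\Big\|+o(\|e\|).$$

Least-squares orthogonality then gives

$$\Big\|\sum(\alpha_\ell-\hat\alpha_\ell)\hat r_\ell\Big\|^2=\Big\|\sum\alpha_\ell\hat r_\ell\Big\|^2-\Big\|\sum\hat\alpha_\ell\hat r_\ell\Big\|^2=o(\|e\|^2).$$

Since the entries of $\alpha-\hat\alpha$ sum to zero,

$$\sum(\alpha_\ell-\hat\alpha_\ell)\hat r_\ell=(A_k+\sigma I)\sum(\alpha_\ell-\hat\alpha_\ell)\hat w_\ell.$$

Hence $\sum(\alpha_\ell-\hat\alpha_\ell)\hat w_{\ell+1}=o(\|e\|)$, and the claim follows from (1). ∎

The third lemma is a nonlinear Kantorovich inequality. Its proof combines interpolation inequalities in the manner of [21].

**Lemma 12.** *Let each $\phi_k$ be $\mu$-strongly convex and $\beta$-smooth, with $\phi_k(0)=0$ and $\nabla\phi_k(0)=0$. For any vectors $d_k$ with mean $d=\sum_kp_kd_k$, and any $0<\gamma\le1$,*

$$\sum_kp_k\phi_k(\gamma d)\le\frac\gamma2\max\Big\{\gamma\Lambda_\kappa,\frac43\Big\}\sum_kp_k\langle\nabla\phi_k(d_k),d_k\rangle .$$

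*Proof.* First suppose that $\gamma\ge4/(\kappa+1)$. Rescale the functions so that $\mu+\beta=2$, and put $h=(\kappa-1)/(\kappa+1)$. Then $\Lambda_\kappa=1/(1-h^2)$ and $\gamma\ge2(1-h)$. We claim that for $\phi=\phi_k$ and all $x,v$,

$$\Delta:=\gamma^2\Lambda_\kappa\langle\nabla\phi(x),x\rangle-2\phi(v)-2\langle v,\gamma x-v\rangle\ge0.\tag{7}$$

Write $\phi=\frac12\|\cdot\|^2+h\psi$, and abbreviate $y'=\nabla\psi(y)$. The gradient of $\psi$ is $1$-Lipschitz, and both $\psi$ and its gradient vanish at $0$. The function $\Psi=\psi+\frac12\|\cdot\|^2$ is convex and $2$-smooth, so

$$\Psi(z)\ge\Psi(y)+\langle\nabla\Psi(y),z-y\rangle+\tfrac14\|\nabla\Psi(y)-\nabla\Psi(z)\|^2.$$

In terms of $\psi$, this reads

$$\psi(y)-\psi(z)\le\tfrac12\langle y'+z',y-z\rangle+\tfrac14\big(\|y-z\|^2-\|y'-z'\|^2\big).$$

Let $s=\gamma/(1+h)\in(0,1)$. Add this inequality for $(y,z)=(v,0),(v,x),(x,0)$ with weights $1-s,\ s,\ s$. The result is

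$$2\psi(v)\le\langle v,v'\rangle+\tfrac12(\|v\|^2-\|v'\|^2)+s\langle x'-x,v+v'\rangle+s(\|x\|^2-\|x'\|^2).$$

Put $X=\gamma x$ and $X'=\gamma x'$. We have $\|X'\|\le\|X\|$, $s/\gamma=\Lambda_\kappa(1-h)$ and $s/\gamma^2\le\Lambda_\kappa/2$. Substituting into (7) gives

$$\begin{aligned}\frac\Delta{\Lambda_\kappa}\ge{}&\|X\|^2+h\langle X,X'\rangle-\tfrac h2(\|X\|^2-\|X'\|^2)-h(1-h)\langle X'-X,v+v'\rangle\\&+(1-h^2)\Big[\|v\|^2-2\langle v,X\rangle-h\langle v,v'\rangle-\tfrac h2(\|v\|^2-\|v'\|^2)\Big]\\={}&(1-h)\|X-v+hv'\|^2+\tfrac h2\|X+X'-(1-h)(v+v')\|^2 .\end{aligned}$$

The equality follows by expanding the two squares. This proves (7).

Now take $x=d_k$ and $v=\gamma d$ in (7), and average over $k$. The last term averages to zero, which proves the lemma with the constant $\gamma\Lambda_\kappa$.

If $\gamma<4/(\kappa+1)$, increase $\beta$ until the condition number is $\kappa'=4/\gamma-1\ge3$. The first case then applies, with constant $\gamma\Lambda_{\kappa'}=1+1/\kappa'\le4/3$. ∎

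### Proof of Theorem 4

Write $e=w^t-w^*$, $g=Ae$ and $d=d(w^t)$. Apply Lemma 10 first to the vectors $d_k$ and then to the vectors $d_k-A_k^{-1}g$. With (4), this gives

$$\|d\|_H^2\le\langle g,d\rangle,\qquad\|d-H^{-1}g\|_H\le\theta\|g\|_{H^{-1}}.\tag{8}$$

Let $G=\langle g,d\rangle$ and $Q=\|d\|_H^2$. By (8) and $H\preceq A$,

$$G\ge Q,\qquad2G-Q\ge(1-\theta^2)\|g\|_{H^{-1}}^2\ge2(1-\theta^2)(f(w^t)-f^*).$$

Since $A\preceq\Lambda H$,

$$2\big(f(w^t)-f(w^{t+1})\big)=2\gamma G-\gamma^2\|d\|_A^2\ge\gamma(2G-\gamma\Lambda Q).$$

If $\gamma\Lambda\le1$, then $2G-\gamma\Lambda Q\ge2G-Q$. If $1<\gamma\Lambda<2$, then

$$2G-\gamma\Lambda Q=(2-\gamma\Lambda)(2G-Q)+2(\gamma\Lambda-1)(G-Q)\ge(2-\gamma\Lambda)(2G-Q).$$

This proves the bound given by the first entry in $\rho$.

For the second entry, write

$$w^{t+1}-w^*=(I-\gamma H^{-1}A)e-\gamma(d-H^{-1}g).$$

The matrix $H^{-1}A$ is self-adjoint in the $A$-inner product, with spectrum in $[1,\Lambda]$. The first term therefore has $A$-norm at most $\max\{1-\gamma,\gamma\Lambda-1\}\|e\|_A$. By (8), the second has $A$-norm at most $\gamma\sqrt\Lambda\,\theta\|g\|_{H^{-1}}\le\gamma\Lambda\theta\|e\|_A$. ∎

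### Proof of Theorem 5

Let $e=w^t-w^*$ be small and nonzero, and recall that $\|g\|\ge\mu\|e\|$.

We first reduce (iii) to (ii). Let $Y=[r_1-r_0,\dots,r_L-r_{L-1}]$. Then $Y=A_kS+o(\|e\|)$. The first column of $S$ is $-\eta g$, so the smallest singular value of $S$ is at least $\eta\|g\|/C$. For small $e$, the smallest singular value of $Y$ is therefore at least $\mu\eta\|g\|/(2C)$.

Problem (1) is equivalent to $\min_z\|g-Yz\|$ under the substitution $\alpha_0=1+z_0$, $\alpha_\ell=z_\ell-z_{\ell-1}$ for $0<\ell<L$, and $\alpha_L=-z_{L-1}$. Its solution satisfies $\|z\|\le2C/(\mu\eta)$, so $\alpha$ is bounded.

Thus Lemma 11 applies in all three cases. Together with (4), it gives

$$\langle g,d_k\rangle\ge\eta\|g\|^2-o(\|e\|^2),\qquad\langle\nabla f_k(w^t)-\nabla f_k(w^t-d_k),d_k\rangle\le\langle g,d_k\rangle+o(\|e\|^2).$$

Hence the test (2), if used, is passed near $w^*$. It follows that $w^{t+1}=\hat w^{t+1}+o(\|e\|)$.

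Since $f(w)-f^*=\frac12\|w-w^*\|_A^2+o(\|w-w^*\|^2)$, Theorem 4 for the quadratic model yields

$$f(w^{t+1})-f^*\le(\rho+o(1))(f(w^t)-f^*).$$

On a sufficiently small sublevel set of $f$, the factor is at most $\rho'$. The iterates then remain in that set, and the claim follows by induction. ∎

### Proof of Theorem 6

The fallback direction $\eta g$ satisfies (2), because $\eta\beta\le1$. So every returned direction satisfies (2). Define

$$\phi_k(x)=f_k(w^t-x)-f_k(w^t)+\langle\nabla f_k(w^t),x\rangle.$$

Then $\nabla\phi_k(x)=\nabla f_k(w^t)-\nabla f_k(w^t-x)$. Lemma 12 and the second inequality in (2) give

$$f(w^{t+1})=f(w^t)-\gamma\langle g,d\rangle+\sum_kp_k\phi_k(\gamma d)\le f(w^t)-\gamma(1-\Gamma/2)\langle g,d\rangle .$$

The first inequality in (2) and strong convexity give $\langle g,d\rangle\ge\frac\eta2\|g\|^2\ge\eta\mu(f(w^t)-f^*)$. This proves the global rate.

Under Assumption 2 we have $\gamma\Lambda\le\gamma\Lambda_\kappa<2$. Theorem 5(i) therefore applies once $w^t$ is close to $w^*$. ∎

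### Proof of Proposition 7

If $L\ge n$, the minimum in (1) is zero and $d_k=A_k^{-1}g$. The error then satisfies $e^{t+1}=(I-\gamma H^{-1}A)e^t$. For (a), start along an eigenvector of $H^{-1}A$ with eigenvalue $\Lambda$.

For (b), take $n=L$, equal weights, $A_1=\mu D$ and $A_2=\beta D/\nu$. Here $1\le\nu\le\kappa$, and $D$ is diagonal with entries in $[1,\nu]$. Assumption 1 holds, and $H^{-1}A=\Lambda_{\kappa/\nu}I$. Hence

$$e^t=(1-\gamma\Lambda_{\kappa/\nu})^te^0.$$

The choice $\nu=1$ proves the first claim.

If $\gamma\Lambda_\kappa>2$, choose $\nu>1$ with $\gamma\Lambda_{\kappa/\nu}>2$. Let $D$ have distinct diagonal entries, and let $e^0$ have no zero coordinate. At $t=0$, each history matrix is an invertible diagonal matrix times an invertible Vandermonde matrix. Each iteration multiplies it by a nonzero scalar, so its condition number stays constant. ∎

## B Proofs of Section 3.3

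### Proof of Theorem 8

Translate so that $w^*=0$. We first treat quadratic losses.

*The preconditioner.* Let $P_\sigma=\sum_kp_k(A_k+\sigma I)^{-1}$. Lemma 10 gives $P_\sigma\succeq(A+\sigma I)^{-1}$. Also, $P_\sigma\preceq H^{-1}$ and $P_\sigma\preceq I/(\mu+\sigma)$. Hence

$$a_\sigma A^{-1}\preceq P_\sigma\preceq b_\sigma A^{-1},\qquad b_\sigma/a_\sigma=\min\{\kappa,\bar\Lambda(1+\sigma/\mu)\}.$$

This gives the stated bounds on $\zeta$. In case (a) with $L<c_\kappa$, use $\chi\ge\kappa/L^2$.

Put $q=(\sqrt{\kappa_\sigma}-1)/(\sqrt{\kappa_\sigma}+1)$. We have

$$\kappa_\sigma\le\min\{\kappa,1+\beta/\sigma\},\qquad q\le\min\{e^{-2/\sqrt{\kappa_\sigma}},\ \beta/(4\sigma)\}.$$

In case (a), both choices of $\sigma$ give $q^L\le1/(32\kappa)$. The local relative error in Lemma 3 is thus at most $1/(16\sqrt\kappa)\le\zeta/16$. With $P=P_\sigma$, Lemma 10 yields

$$\|d(y)-PAy\|_{P^{-1}}\le\frac\zeta{16}\|PAy\|_{P^{-1}}.\tag{9}$$

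In case (b), the normalized Chebyshev polynomial $R$ satisfies $|R|\le2q^L\le2e^{-\sqrt2}<\frac12$ on $[\mu+\sigma,\beta+\sigma]$. With $B_k=A_k+\sigma I$,

$$d_k=B_k^{-1}\big(I-(I-\eta B_k)R(B_k)\big)g.$$

So $d(y)=PAy$ for a fixed symmetric matrix $P$ with $\frac12P_\sigma\preceq P\preceq\frac32P_\sigma$. Inequality (9) holds trivially for this $P$.

In both cases, $aP^{-1}\preceq A\preceq bP^{-1}$.

*The momentum step.* We use the standard potential for Nesterov's method [22, 23]. For the rest of this proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the $P^{-1}$-inner product and its norm. In this geometry, $F(w)=\frac12\|w\|_A^2$ is $a$-strongly convex and $b$-smooth, and its gradient at $y$ is $G=PAy$. Define

$$V(w,z)=F(w)+\frac a2|z|^2.$$

Let $(\tilde w,\tilde z)$ be the result of one step of (3) from $(w,z)$, with $d(y)$ replaced by $G$. Then $F(\tilde w)\le F(y)-|G|^2/(2b)$. We also have $\zeta^2/a=1/b$ and

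$$\zeta\big((1-\zeta)z+\zeta y\big)=(1-\zeta)(y-w)+\zeta y.$$

Expanding $|\tilde z|^2$ and using convexity of $|\cdot|^2$ therefore gives

$$\begin{aligned}V(\tilde w,\tilde z)&\le(1-\zeta)\Big[F(y)+\langle G,w-y\rangle+\frac a2|z|^2\Big]+\zeta\Big[F(y)-\langle G,y\rangle+\frac a2|y|^2\Big]\\&\le(1-\zeta)V(w,z).\end{aligned}$$

The last step uses convexity of $F$ in the first bracket, and strong convexity with $F(0)=0$ in the second.

Now let $d(y)=G+\xi$ with $|\xi|\le\zeta|G|/8$, which holds by (9). The actual next state $(w^+,z^+)$ equals $(\tilde w,\tilde z)-(\xi/b,\zeta\xi/a)$, and $V(\xi/b,\zeta\xi/a)\le|\xi|^2/b$. Moreover,

$$|G|^2\le2bF(y),\qquad F(y)\le2F(w)+2\zeta^2F(z)\le2V(w,z).$$

Since $\sqrt V$ is a norm, the triangle inequality gives

$$\sqrt{V(w^+,z^+)}\le\Big(\sqrt{1-\zeta}+\frac\zeta4\Big)\sqrt{V(w,z)}\le\Big(1-\frac\zeta4\Big)\sqrt{V(w,z)}.\tag{10}$$

As $V(w^0,w^0)\le2F(w^0)$, we conclude that $F(w^t)\le2(1-\zeta/4)^{2t}F(w^0)$.

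*General losses.* Lemma 11 adds a term $o(|y|)$ to the right side of (9). So $|\xi|\le\zeta|G|/8$ still holds on a small sublevel set of $V$, and this set is invariant by (10). Since $f-f^*=(1+o(1))F$ near $w^*$, the bound follows with the constant $3$ in place of $2$. ∎

### Proof of Theorem 9

As in the construction of Arjevani and Shamir [6], the two clients own alternate links of a chain. We add a shared detour of $L$ edges around every link. The detours keep $\Lambda$ small, and traversing one takes $L$ gradient evaluations.

*Construction.* Put $J=4T$, $N=JL$ and

$$c=\frac{\beta-\mu}8,\qquad\nu=\max\Big\{\frac c{L^2},\frac\mu4\Big\},\qquad s=\min\{c,(\bar\Lambda-1)\nu\}.$$

For $0\le i\le N$, let $m_i=1$ if $L$ divides $i$, and $m_i=1/L$ otherwise. For $x\in\mathbb R^{N+1}$, write $u_i=x_i/\sqrt{m_i}$ and $v_j=u_{jL}$. Define symmetric matrices by

$$x^\top Bx=\mu\|x\|^2+\frac cL\sum_{i=0}^{N-1}(u_i-u_{i+1})^2,$$

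$$x^\top A_kx=x^\top Bx+2s\sum_{\substack{0\le j<J\\ j\equiv k\ (\mathrm{mod}\ 2)}}(v_j-v_{j+1})^2,\qquad k=1,2.$$

Let $f_k(x)=\frac12x^\top A_kx-x_0$, with equal weights.

Since $m_i\ge1/L$, the path term is at most $4c\|x\|^2$. The links of one client are disjoint, so their contribution is at most $4s\|x\|^2$. Hence $\mu I\preceq A_k\preceq\beta I$. Furthermore,

$$\sum_{j=0}^{J-1}(v_j-v_{j+1})^2\le\min\Big\{L\sum_i(u_i-u_{i+1})^2,\ 4\|x\|^2\Big\}\le\frac{x^\top Bx}\nu.$$

Thus $A\preceq\bar\Lambda B\preceq\bar\Lambda A_k$, which gives $\Lambda\le\bar\Lambda$. The bound $A_k\preceq2A$ follows from $A_1+A_2=2A$.

*Slow decay of the minimizer.* Let $u$ and $v$ now refer to the minimizer $x^*=A^{-1}e_0$. Replacing $u$ by $|u|$ does not increase $f$, so uniqueness gives $u\ge0$. No edge jumps over the node $jL$. Replacing $u_i$ by $\min\{u_i,v_j\}$ for all $i>jL$ therefore does not increase $f$ either. Hence

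$$0\le u_i\le v_j\qquad\text{for }i\ge jL.\tag{11}$$

If $L$ does not divide $i$, stationarity in $u_i$ reads

$$\frac cL(u_{i-1}-2u_i+u_{i+1})=\mu m_iu_i\ge0.$$

So $u$ is convex on each interval $[jL,(j+1)L]$, and $u_{jL}-u_{jL+1}\ge(v_j-v_{j+1})/L$.

For $j<J$, summing the stationarity equations in $u_i$ over all $i>jL$ gives

$$s(v_j-v_{j+1})+\frac cL(u_{jL}-u_{jL+1})=\mu\sum_{i>jL}m_iu_i .$$

Put $\bar s=s+c/L^2$ and $\Sigma_j=\sum_{i=j}^{J-1}v_i$. The left side is at least $\bar s(v_j-v_{j+1})$. The weights $m_i$ sum to at most $2$ on each interval $(jL,(j+1)L]$, so by (11) the right side is at most $2\mu\Sigma_j$.

Since $\kappa\ge\chi>100$, we have $c\ge\beta/16$ and $\nu\ge\mu(1+\kappa/L^2)/32$. Therefore

$$\bar s\ge\min\{c,\bar\Lambda\nu\}-\frac\mu4\ge\mu\Big(\frac\chi{32}-\frac14\Big)\ge\frac{\mu\chi}{50}.$$

With $\omega=10/\sqrt\chi<1$, this shows that $v_j-v_{j+1}\le\omega^2\Sigma_j$. The sequence $W_j=v_j+\omega\Sigma_j$ then satisfies

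$$W_j-W_{j+1}\le\omega^2\Sigma_j+\omega v_j=\omega W_j.$$

Hence $v_J=W_J\ge(1-\omega)^JW_0\ge(1-\omega)^Jv_0$.

The matrix $A$ is invariant under the reflection $i\mapsto N-i$. Thus

$$(A^{-1})_{NN}=(A^{-1})_{00}=v_0=2(f(0)-f^*).$$

If $x_N=0$, the Cauchy–Schwarz inequality gives $v_J^2\le(A^{-1})_{NN}\|x-x^*\|_A^2$. Consequently,

$$x_N=0\quad\Longrightarrow\quad\frac{f(x)-f^*}{f(0)-f^*}\ge\Big(\frac{v_J}{v_0}\Big)^2\ge(1-\omega)^{8T}.\tag{12}$$

*Hiding the last coordinate.* We use a resisting oracle [24]. Let $n=N+2LT+2$. For a matrix $U\in\mathbb R^{n\times(N+1)}$ with orthonormal columns, define

$$\tilde f_k(w)=f_k(U^\top w)+\frac\mu2\big(\|w\|^2-\|U^\top w\|^2\big).$$

In a common orthonormal basis, the Hessians are $A_k\oplus\mu I$. All the matrix inequalities above are therefore preserved. The gradients are

$$\nabla\tilde f_k(w)=\mu w+U\big((A_k-\mu I)U^\top w-e_0\big).$$

In each round, answer all queries of client 1 and then all queries of client 2. Fix the columns of $U$ only when they are needed. Choose each new column orthogonal to the existing columns and to all queries made so far, including the current one. The dimension $n$ is large enough for this.

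If $Z$ indexes the columns fixed before a query $w$, then $U^\top w$ is supported in $Z$. The answer involves only column $0$, the columns in $Z$, and their neighbors in the graph of $A_k$. We fix these columns, and later choices do not change the answer.

Suppose that $Z\subset\{i<jL\}$ before a block of at most $L$ queries by one client. After the first query, $Z\subset\{i\le jL\}$. The client lacks one of the next two links. In its graph, the node $(j+2)L$ is therefore at distance more than $L$ from this set. At the end of the block, $Z\subset\{i<(j+2)L\}$.

Initially $Z$ is empty, and there are $2T$ blocks. Column $N=4TL$ is thus still unfixed when the method outputs $\hat w$. Choose all remaining columns orthogonal to $\hat w$ as well, so that $(U^\top\hat w)_N=0$. Finally, $\tilde f(\hat w)\ge f(U^\top\hat w)$, $\tilde f(0)=f(0)$ and $\tilde f^*=f^*$. The theorem follows from (12). ∎

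## C Connection to Related Work

For exact local solves on quadratics, the condition $\gamma\Lambda<2$ follows directly from the iteration matrix in [3, 4], and its worst case follows from the Kantorovich inequality. The new content of Theorem 4 is that the same condition suffices for the nonlinear AA map at every $L$, with an explicit rate. Theorem 6 carries the worst-case threshold over to nonquadratic losses, without any requirement of accurate local solves.

The proof of Theorem 4 uses only the first and third inequalities in (4). Any positive number of conjugate gradient steps satisfies both with some $\theta<1$. Hence, on quadratics with $\Lambda<2$, GIANT converges without line search for every positive number of inner iterations. This removes the local accuracy requirement of [4, Theorem 4] as a condition for convergence in that setting.

Theorem 8 combines known tools: the proximal term of DANE [3], momentum for approximate Newton directions [7], Chebyshev polynomial preconditioning and Nesterov's potential. The lower bound of [6] allows unlimited local computation, so it does not depend on $L$. To our knowledge, the term $\sqrt{\bar\Lambda\kappa}/L$ in Theorem 9 and the resulting characterization (5) are new.
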